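# A Globally Optimal Douglas–Rachford Splitting Solver for the Privacy Funnel with Binary or Ternary Sensitive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The privacy funnel (PF) is non-convex and NP-hard in general, and its existing iterative solvers guarantee at most stationarity. We show that the non-convexity can be removed exactly when the sensitive variable takes at most three values, for any finite public alphabet. The PF Lagrangian is then convex on an explicit convex set of encoders that contains a global minimizer. Douglas–Rachford splitting on this set, with its small convex subproblems solved exactly, converges to a global minimizer from every initial point and for every penalty coefficient. If the joint distribution is strictly positive, the rate is linear at every trade-off parameter. The reduction fails for some sources with four sensitive values. For binary sensitive data we also determine the shape of every optimal encoder and obtain the perfect-privacy utility in closed form. For any fixed number of sensitive values, the Lagrangian can be minimized to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.

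## I. Introduction

A data holder wants to release a useful version of a record while revealing little about a correlated attribute, such as a diagnosis. The privacy funnel [2] measures both goals by mutual information. Often the record has many possible values and the attribute only two or three. This paper solves that case globally.

### A. The Privacy Funnel

Let $X$ be the public variable and $Y$ the sensitive one, both finite. An encoder $P(z|x)$ produces $Z$, so that $Y\to X\to Z$ is a Markov chain. The least leakage $I(Y;Z)$ subject to $I(X;Z)\ge R$ is a convex function $\mathrm{PF}(R)$. It is determined by the Lagrangian
$$\mathcal L=\beta I(Y;Z)-I(X;Z).\tag{1}$$
Indeed, if $\mathcal L^*$ is the minimum of (1) over encoders with arbitrary finite output alphabets, then $\mathrm{PF}(R)=\sup_{\beta>0}(\mathcal L^*+R)/\beta$. For $\beta\le1$ the choice $Z=X$ is optimal, so **we assume $\beta>1$ throughout**.

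### B. PF Solvers

The first PF solvers merge letters greedily [2], [3]. Huang, El Gamal and El Gamal [1] apply Douglas–Rachford splitting (DRS) to (1) and study local linear convergence to stationary points. Their analysis assumes a large penalty coefficient and encoder entries bounded away from zero. Later solvers use difference-of-convex programming [4] or expectation-maximization [5], also without a guarantee of global optimality.

Stationarity is a weak guarantee here. For a strictly positive source, every deterministic encoder that uses all its outputs is a local minimizer. Moving mass $s$ onto its zero entries loses utility of order $s\log(1/s)$ and changes the leakage by only $O(s)$. Moreover, when $|\mathcal X|>|\mathcal Y|$, every optimal encoder has zero entries (Lemma 1).

The optimum is a convex envelope [7], [8], which has been evaluated for certain symmetric sources [8], [9]. At zero leakage the problem is a linear program [10]. For unrestricted alphabets, Bruno and Vaccaro [6] prove NP-hardness, even for an inverse-polynomial additive error.

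### C. Contributions

**Table I. Guarantees for the PF Lagrangian with an arbitrary finite public alphabet.**

| Sensitive values | Result | Reference |
|---|---|---|
| 2 | Shape of all optimal encoders; closed form at zero leakage | Theorem 4, Corollary 1 |
| At most 3 | Exact convex program; DRS reaches a global minimizer, linearly for positive sources | Theorems 1 and 2 |
| At least 4 | The reduction can fail | Theorem 3 |
| Any fixed number | Time polynomial in the input length and $\log(1/\epsilon)$ | Theorem 5 |
| Unbounded | NP-hard | [6] |

The solvers in [1] split the objective into entropy terms. We split it according to the support of the posterior of $X$. On each relevant support, the second-order necessary condition for optimality defines a convex set. Imposing this condition as a constraint loses nothing and makes the objective convex.

Several ingredients have precedents. The envelope duality is from [7], and the support bound extends the extreme-point argument of [10]. Our curvature calculation for two-letter supports is the one that Tang and Chen [11] use for the information bottleneck. Deriving a linear DRS rate from an error bound is standard [12]; the work here is to prove the bound without a genericity assumption. Related pairing structures, for other objectives, appear in [13], [14]. Theorem 5 combines the support bound with standard algorithmic tools.

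## II. Problem Formulation

Let $n=|\mathcal X|$, $m=|\mathcal Y|$, $p_x=P(X=x)>0$ and $W_{xy}=P(Y=y|X=x)$. Logarithms are natural unless bits are specified. For a nonnegative vector $u$ with total mass $|u|$, put
$$\mathsf H(u)=\sum_i u_i\log\frac{|u|}{u_i},\qquad \Phi(u)=\mathsf H(u)-\beta\,\mathsf H(uW).$$
Both functions are continuous and positively homogeneous. An encoder is a family of vectors $u_z=P(X=\cdot\,,Z=z)$ with sum $p$, and
$$\mathcal L=\mathcal L_0+\sum_z\Phi(u_z),\qquad \mathcal L_0=\beta H(Y)-H(X).\tag{2}$$
Its *posteriors* are the distributions $u_z/|u_z|$ with $u_z\ne0$.

### A. Splitting by Support

Let $\mathcal S$ be the family of nonempty sets $S\subseteq\mathcal X$ whose rows $W_S$ are linearly independent. Such sets have at most $m$ elements. Let $\Delta_S$ be the set of distributions with support exactly $S$. For $q\in\Delta_S$, define
$$M_q=\beta\,W_S\operatorname{diag}(qW)^{-1}W_S^{T}-\operatorname{diag}(q)^{-1},\tag{3}$$
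where zero columns of $W_S$ are omitted. Set
$$C_S=\{q\in\Delta_S:M_q\succeq0\}.$$
Let $K_S\subseteq\mathbb R^S$ be the closure of $\{0\}\cup\{\mu q:\mu>0,\ q\in C_S\}$. Vectors in $\mathbb R^S$ are extended by zero when needed. We study the program
$$\text{minimize }\sum_{S\in\mathcal S}\Phi(u_S)\quad\text{subject to}\quad u_S\in K_S,\quad\sum_{S\in\mathcal S}u_S=p.\tag{4}$$

A feasible point defines the encoder $P(S|x)=u_S(x)/p_x$. This is a *list encoder*: its output is a subset of $\mathcal X$ that contains $X$.

**Assumption A.** Either $m\le3$ or $\operatorname{rank}W\le2$.

Under Assumption A, the sets $C_S$ have the following form (Lemma 2).

- For $S=\{x\}$, the set consists of the point mass at $x$.
- For $S=\{x,x'\}$, it is defined by
$$\sum_y\frac{W_{xy}W_{x'y}}{(qW)_y}\le1-\frac1\beta.\tag{5}$$
- For $|S|=3$, it is defined by the linear matrix inequality
$$N(q):=\beta\,W_S^{T}\operatorname{diag}(q)W_S-\operatorname{diag}(qW)\succeq0.\tag{6}$$

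### B. The Proposed Solver

Fix a penalty coefficient $c>0$ and a relaxation parameter $0<\alpha<2$. Let $n_x$ be the number of sets in $\mathcal S$ that contain $x$. Starting from arbitrary $\zeta_S^0\in\mathbb R^S$, iterate
$$
\begin{aligned}
u_S^k&=\arg\min_{u\in K_S}\ \Phi(u)+\tfrac c2\|u-\zeta_S^k\|^2,\\
\lambda_x^k&=\frac c{n_x}\Big(p_x-\sum_{S\ni x}(2u_S^k-\zeta_S^k)(x)\Big),\\
e_S^k&=u_S^k-\zeta_S^k+\tfrac1c\lambda^k|_S,\\
\zeta_S^{k+1}&=\zeta_S^k+\alpha e_S^k.
\end{aligned}\tag{7}
$$
Under Assumption A, the first line consists of independent, strongly convex problems in at most three variables. We assume that they are solved exactly. The solver reports
$$P^k(S|x)=\frac{u_S^k(x)}{\sum_{S'}u_{S'}^k(x)},\qquad \ell^k=\mathcal L_0+\langle\lambda^k,p\rangle-c\|e^k\|_\infty.$$
The denominators are positive for all large $k$.

## III. Main Results

The first result is the exact convex formulation.

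**Theorem 1.** *Under Assumption A, every $K_S$ is a convex cone on which $\Phi$ is convex. Thus (4) is a convex program. It has $O(n^3)$ variables, and at most $n^2$ if $\operatorname{rank}W\le2$. Its value is $\mathcal L^*-\mathcal L_0$, so each solution is globally optimal among all encoders.*

*Proof sketch.* The matrix $M_q$ gives the curvature of $\Phi$ on $\Delta_S$, so optimal posteriors lie in the sets $C_S$. Although (3) is nonlinear in $q$, its positive semidefiniteness is equivalent to (5) or (6). Hence $C_S$ is convex, and $\Phi$ is convex on it. Outputs with the same support can then be merged without loss. Details are in Appendix B.

**Theorem 2.** *Under Assumption A, the following hold for every $c>0$, every $0<\alpha<2$ and every initial point of (7).*

1. *The encoders $P^k$ converge to a global minimizer $P^\infty$ of (1).*
2. *The bound $\ell^k\le\mathcal L^*$ holds at every iteration, and $\ell^k\to\mathcal L^*$.*
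3. *If all entries of $W$ are positive, there are $C<\infty$ and $\vartheta<1$ such that, for all large $k$,*
$$\|P^k-P^\infty\|+\mathcal L(P^k)-\ell^k\le C\vartheta^k.$$

*The constants may depend on the source, the parameters and the initial point.*

*Proof sketch.* The first two claims follow from convexity. For the third, we show that an optimal posterior cannot lie on the boundary of $C_S$, and that the curvature is strictly positive in the interior. The solutions of (4) then form a polytope, and Hoffman's inequality yields an error bound for the iteration. Details are in Appendix C.

No value of $\beta>1$ is excluded, and the minimizer need not be unique. The computable gap $\mathcal L(P^k)-\ell^k$ bounds the distance to the global optimal value.

The restriction to three sensitive values is sharp for this reduction.

**Theorem 3.** *For every $m\ge4$, there are $\beta>1$ and a strictly positive source with $n=3$ for which no list encoder minimizes (1). In particular, (4) is not exact for this source.*

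*Proof sketch.* We construct a source for which every optimal encoder needs two outputs whose posteriors have full support. A list encoder has at most one. Details are in Appendix D.

## IV. Applications

### A. Binary Sensitive Data

Let $\mathcal Y=\{0,1\}$ and $\pi=P(Y=1)\in(0,1)$. Call $w_x=P(Y=1|X=x)$ the *score* of $x$. By Theorem 1, it is enough to release single letters and pairs. We now determine how the pairs are arranged.

An encoder is a *staircase* if it has three properties.

1. Each posterior is supported on one letter, or on a pair of letters with different scores.
2. The pair outputs can be numbered so that their scores $a_j<b_j$ satisfy
$$a_1\le\dots\le a_J\le b_1\le\dots\le b_J.$$
3. If $J\ge1$, every letter released alone has its score in $[a_J,b_1]$.

Thus the lowest-scoring letter is paired with the *least* extreme of the high-scoring letters, and the pairing proceeds in increasing order on both sides.

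**Theorem 4.** *Let $Y$ be binary.*

1. *Every encoder that is Pareto optimal for leakage and utility is a staircase. This includes every minimizer of (1).*
2. *For every encoder $Z$, there is a staircase $Z'$ such that $I(X;Z')\ge I(X;Z)$ and $P_{Z'|Y}$ is a degraded version of $P_{Z|Y}$.*

The second claim shows that staircases suffice for every leakage measure that depends on the law of $(Y,Z)$ and does not increase when $Z$ is processed. Examples include maximal leakage and local differential privacy with respect to $Y$.

At zero leakage, the staircase can be found by sorting. The measures
$$\nu_-=\sum_xp_x(\pi-w_x)^+\delta_{w_x},\qquad \nu_+=\sum_xp_x(w_x-\pi)^+\delta_{w_x}$$
have the same total mass $T$. Let $a(s)$ and $b(s)$, for $0<s<T$, be their respective nondecreasing quantile functions.

**Corollary 1.** *For binary $Y$,*
$$\max_{I(Y;Z)=0}I(X;Z)=H(X)-\int_0^T\mathsf H\Big(\frac1{\pi-a(s)},\frac1{b(s)-\pi}\Big)\,ds.$$

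The integral is a sum of at most $n-1$ terms. Theorem 4 and Corollary 1 are proved in Appendix E.

### B. Larger Sensitive Alphabets

For $m\ge4$, splitting by support still reduces the problem to subproblems of dimension at most $m$, although these may be non-convex.

**Theorem 5.** *Fix $m$. Given a rational source, a rational $\beta>1$ and a rational $\epsilon\in(0,1)$, an encoder with $\mathcal L\le\mathcal L^*+\epsilon$ can be computed deterministically in time polynomial in the input length and $\log(1/\epsilon)$.*

The proof is in Appendix F. This algorithm uses the ellipsoid method, and the degree of the polynomial depends on $m$.

## V. Evaluation

We give one exact example and report no simulations. Let $X$ be uniform on four letters with scores $0.1,0.4,0.6,0.9$. The best deterministic clustering with zero leakage is $\{1,4\},\{2,3\}$, and its utility is one bit. Its pairs are nested, so it is not optimal. Corollary 1 gives the following encoder.

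| Output | Probability | Posterior on the pair |
|---|---|---|
| $\{1,3\}$ | $5/16$ | $(1/5,\,4/5)$ |
| $\{1,4\}$ | $3/8$ | $(1/2,\,1/2)$ |
| $\{2,4\}$ | $5/16$ | $(4/5,\,1/5)$ |

Its leakage is zero and its utility is about $1.174$ bits.

The synthetic sources in [1] are strictly positive with $n=m=3$. Theorems 1 and 2 therefore apply to them, and (4) has at most twelve variables. The clinical example in [1] protects two binary attributes jointly, so it falls under Theorem 5. Protecting either attribute alone gives a convex program with at most 256 variables.

## VI. Conclusions

With at most three sensitive values, the PF Lagrangian reduces exactly to a finite convex program. DRS solves it globally, at a linear rate for strictly positive sources. With two sensitive values, all optimal encoders are staircases. We have not bounded the linear rate uniformly over sources, nor proved it for sources with zero entries. A comparably simple global solver for four or more sensitive values remains to be found.

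## Appendix A: Preliminaries

We use the following consequence of Carathéodory's theorem. Given finitely many continuous functions of the posterior, the vectors of their averages over all finite encoders form a compact set. In particular, $\mathcal L^*$ is attained with a number of outputs bounded in terms of $n$.

For $u\ge0$, let $V(u)$ be the least value of $\sum_z\Phi(u_z)$ over finite decompositions $u=\sum_zu_z$ into nonnegative vectors. This function is finite, subadditive and positively homogeneous. It therefore has a subgradient $\lambda^*$ at the interior point $p$, and
$$\langle\lambda^*,p\rangle=V(p),\qquad \Psi(u):=\Phi(u)-\langle\lambda^*,u\rangle\ge0\quad(u\ge0).$$
By (2), every encoder satisfies
$$\mathcal L-\mathcal L^*=\sum_z\Psi(u_z).\tag{8}$$
So an encoder is optimal exactly when all its posteriors are zeros of $\Psi$.

**Lemma 1.** *Let $m$ be arbitrary. If $q\in\Delta_S$ locally minimizes $\Phi$ plus an affine function on $\Delta_S$, then $S\in\mathcal S$ and $q\in C_S$. This applies to every posterior of an optimal encoder.*

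*Proof.* Let $d\in\mathbb R^S$ have sum zero. The second derivative of $\Phi$ at $q$ in direction $d$ is
$$\beta\sum_y\frac{(dW)_y^2}{(qW)_y}-\sum_x\frac{d_x^2}{q_x}=d^TM_qd,\tag{9}$$
and it must be nonnegative. Since $M_qq=(\beta-1)\mathbf 1$,
$$(d+sq)^TM_q(d+sq)=d^TM_qd+(\beta-1)s^2.\tag{10}$$
Hence $M_q\succeq0$. A nonzero $d\in\mathbb R^S$ with $dW=0$ would give $d^TM_qd<0$, so the rows are independent. ∎

**Lemma 2.** *Under Assumption A, let $S\in\mathcal S$ have two or three elements. Then $M_q\succeq0$ is equivalent to (5) or (6), respectively, and $M_q\succ0$ is equivalent to the strict form of that inequality. Every $C_S$ is convex, and $\Phi$ is convex on it.*

*Proof.* Suppose that $S$ has two rows $F,G$. Put $q=(t,1-t)$ and $r=tF+(1-t)G$. The identity
$$t(1-t)(F_y-G_y)^2=r_y\big((1-t)F_y+tG_y\big)-F_yG_y$$
shows that, for $d=(1,-1)$,
$$t(1-t)\,d^TM_qd=\beta\Big(1-\sum_y\frac{F_yG_y}{r_y}\Big)-1.$$
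Together with (10), this gives (5). The left side of (5) is convex in $t$.

If $|S|=3$, then $m=3$ and $W_S$ is invertible. Inversion reverses the order of positive definite matrices, so
$$M_q\succeq0\iff\beta^{-1}W_S^{-T}\operatorname{diag}(qW)W_S^{-1}\preceq\operatorname{diag}(q)\iff N(q)\succeq0.$$
The strict versions follow in the same way. Since $N$ is linear, $C_S$ is convex.

In both cases, (9) is nonnegative along every segment in $C_S$, so $\Phi$ is convex there. Singletons are trivial. ∎

**Lemma 3.** *Suppose that Assumption A holds and $W>0$. Then each $C_S$ is compact, and $\Psi$ has at most one zero $q_S^*$ in $\Delta_S$. If this zero exists, it is interior to $C_S$ relative to $\Delta_S$, and for some $\kappa>0$,*
$$\Psi(q)\ge\kappa\|q-q_S^*\|^2\qquad(q\in C_S).\tag{11}$$

*Proof.* We may assume that $|S|\ge2$.

*Compactness.* Let $\omega=\min_{x,y}W_{xy}$. For $q\in C_S$, the diagonal of $M_q$ gives
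$$1/q_x\le\beta\sum_yW_{xy}^2/(qW)_y\le\beta/\omega.$$
Thus $C_S$ stays away from the boundary of the simplex, and it is closed.

*Uniqueness.* All zeros in $\Delta_S$ belong to $C_S$ by Lemma 1. If there were two, convexity would make $\Psi$ vanish on the segment between them. Since $\Psi$ is analytic on $\Delta_S$, it would vanish on the whole open chord through them. That chord would lie in $C_S$, contradicting compactness.

*Interiority.* Write $q^*=q_S^*$ and suppose that it is not interior to $C_S$. Since $C_S$ is convex, there is a nonconstant affine function $g$ on $\Delta_S$ with $g(q^*)=0$ and $g\ge0$ on $C_S$.

Choose a small closed ball about $q^*$ in $\Delta_S$. By uniqueness, $\Psi+\eta g$ is positive on its boundary for small $\eta>0$. At $q^*$, this function has value zero and a nonzero derivative. Its minimum on the ball is therefore negative and is attained at an interior point. Lemma 1 places that point in $C_S$, where $\Psi+\eta g\ge0$. This is a contradiction.

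*Strict curvature.* For a pair, the left side of (5) is strictly convex, because the rows are positive and distinct. Hence (5) is strict at interior points of $C_S$.

For a triple, suppose that $N(q^*)v=0$. The linear function $q\mapsto v^TN(q)v$ is nonnegative near $q^*$ and zero at $q^*$, so it vanishes identically. Since $N(q)\succeq0$ near $q^*$, we get $N(q)v=0$ there. By linearity this holds for every $q\in\mathbb R^S$. Taking a point mass at $x\in S$ gives
$$\beta W_{xy}(Wv)_x=W_{xy}v_y\quad\text{for all }y.$$
Thus $v$ is constant and $\beta v=v$, so $v=0$.

In both cases $M_{q^*}\succ0$. Taylor's theorem gives (11) near $q^*$. Compactness and uniqueness extend it to $C_S$. ∎

## Appendix B: Proof of Theorem 1

By Lemma 2, homogeneity and continuity, $K_S$ is a convex cone on which $\Phi$ is convex and subadditive. Every feasible point of (4) is an encoder, so the value of (4) is at least $\mathcal L^*-\mathcal L_0$.

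Conversely, take an optimal encoder. By Lemma 1, each nonzero $u_z$ has a support $S\in\mathcal S$ and belongs to $K_S$. Let $u_S$ be the sum of the vectors with support $S$. This gives a feasible point of (4), and
$$\sum_S\Phi(u_S)\le\sum_z\Phi(u_z)=\mathcal L^*-\mathcal L_0.$$
Finally, the number of variables is $\sum_{S\in\mathcal S}|S|$, which is $O(n^3)$. It is at most $n+2\binom n2=n^2$ in rank at most two. ∎

## Appendix C: Proof of Theorem 2

### A. Convergence and the Lower Bound

Write $Au=\sum_Su_S$, so that $A^T\lambda=(\lambda|_S)_S$. Let $f(u)=\sum_S\Phi(u_S)$ on $\prod_SK_S$, and $f=+\infty$ elsewhere. The vector $u^k+e^k$ is the projection of $2u^k-\zeta^k$ onto $\{v:Av=p\}$. Thus (7) is relaxed DRS for $f$ and the indicator of this affine set.

Put $\xi^k=c(\zeta^k-u^k)$. Then
$$\xi^k\in\partial f(u^k),\qquad \xi^k=A^T\lambda^k-ce^k,\qquad Au^k=p-Ae^k.\tag{12}$$
By homogeneity, the first relation means that
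$$\langle\xi_S^k,v\rangle\le\Phi(v)\quad(v\in K_S),\qquad\text{with equality at }v=u_S^k.\tag{13}$$

If $u^*$ solves (4), then $A^T\lambda^*\in\partial f(u^*)$ by (8). Hence $u^*+A^T\lambda^*/c$ belongs to the set $\mathcal F$ of fixed points of (7).

We use the standard convergence theorem for relaxed DRS [15]. For two closed proper convex functions, if $\mathcal F\ne\emptyset$ and $0<\alpha<2$, then $\zeta^k$ converges to some $\zeta^\infty\in\mathcal F$, and
$$\|\zeta^{k+1}-\zeta\|^2\le\|\zeta^k-\zeta\|^2-\alpha(2-\alpha)\|e^k\|^2\qquad(\zeta\in\mathcal F).\tag{14}$$

The vectors $u^k,\lambda^k,e^k$ are Lipschitz functions of $\zeta^k$, so they converge, with $e^\infty=0$. By (12), $u^\infty$ solves (4). This proves claim 1.

Apply (13) to a solution $u^*$, whose entries sum to one. We obtain
$$\mathcal L^*-\mathcal L_0\ge\langle\xi^k,u^*\rangle\ge\langle\lambda^k,p\rangle-c\|e^k\|_\infty.$$
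Also, $\langle\lambda^\infty,p\rangle=\langle\xi^\infty,u^\infty\rangle=f(u^\infty)$. This proves claim 2.

### B. Rate of Convergence

Assume that $W>0$. Let $\mathcal S_0$ consist of the sets for which $q_S^*$ exists, and let $\mathcal S_+=\{S:u_S^\infty\ne0\}\subseteq\mathcal S_0$. The sets in $\mathcal S_+$ cover $\mathcal X$, because $p>0$.

For $S\in\mathcal S_+$, Lemma 3 shows that $u_S^\infty$ is interior to $K_S$. It also minimizes $\Psi$. Therefore
$$\lambda^\infty|_S=\nabla\Phi(u_S^\infty)=\lambda^*|_S,$$
with the gradient taken in $\mathbb R^S$. Hence $\lambda^\infty=\lambda^*$.

Now take $k$ large and omit it from the notation. The letter $C$ denotes constants independent of $k$. Put
$$\delta=\xi-A^T\lambda^*=A^T(\lambda-\lambda^*)-ce,\tag{15}$$
which tends to zero. Write $\mu_S=|u_S|$, and $q_S=u_S/\mu_S$ when $\mu_S>0$. From (13),
$$\Psi(u_S)=\langle\delta_S,u_S\rangle\quad(S\in\mathcal S),\qquad\langle\delta_S,q_S^*\rangle\le0\quad(S\in\mathcal S_0).\tag{16}$$

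*Step 1: the primal error.* If $S\notin\mathcal S_0$, then $\Psi$ is bounded away from zero on $C_S$. So (16) forces $u_S=0$ for large $k$. If $S\in\mathcal S_0$ and $\mu_S>0$, then (11) and (16) give
$$\kappa\|q_S-q_S^*\|^2\le\langle\delta_S,q_S-q_S^*\rangle.$$
Hence $\|q_S-q_S^*\|\le C\|\delta\|$. Together with (12), this yields
$$\Big\|\sum_{S\in\mathcal S_0}\mu_Sq_S^*-p\Big\|\le C(\|\delta\|+\|e\|).$$

Hoffman's inequality [16] bounds the distance to the solution set of a fixed feasible linear system by a constant times the constraint violation. Apply it to the system $\mu\ge0$, $\sum_{S\in\mathcal S_0}\mu_Sq_S^*=p$. By (8), each solution of this system gives a solution of (4). We obtain a solution $u^*=(\mu_S^*q_S^*)_S$ with
$$\|u-u^*\|\le C(\|\delta\|+\|e\|).\tag{17}$$

*Step 2: the dual error.* For $S\in\mathcal S_+$, the mass $\mu_S$ is bounded away from zero and $u_S$ is interior to $K_S$. Thus $\delta_S=\nabla\Psi(q_S)$, while $\nabla\Psi(q_S^*)=0$. By smoothness and (11),
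$$\|\delta_S\|^2\le C\|q_S-q_S^*\|^2\le C\Psi(u_S).$$
These sets cover $\mathcal X$, so (15) bounds every coordinate of $\lambda-\lambda^*$ in terms of these blocks and $e$. Using (15) again,
$$\|\delta\|^2\le C\Big(\sum_S\Psi(u_S)+\|e\|^2\Big).\tag{18}$$

*Step 3: the error bound.* By (16), (15) and (12),
$$\sum_S\Psi(u_S)\le\langle\delta,u-u^*\rangle=-\langle\delta+ce,e\rangle-c\langle e,u-u^*\rangle.$$
Combining this with (17) and (18) gives $\|\delta\|^2\le C\|e\|(\|\delta\|+\|e\|)$. Therefore $\|\delta\|\le C\|e\|$, and
$$\operatorname{dist}(\zeta,\mathcal F)\le\|u-u^*\|+\|\delta\|/c\le C\|e\|.$$

By (14), this distance eventually contracts by a fixed factor at each iteration. Inequality (14) also gives $\|\zeta^k-\zeta^\infty\|\le2\operatorname{dist}(\zeta^k,\mathcal F)$. Hence $\zeta^k$, $P^k$ and $\ell^k$ converge linearly. So does $\mathcal L(P^k)$, because $t\log t$ is Hölder continuous on $[0,1]$. ∎

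## Appendix D: Proof of Theorem 3

Take $\beta$ large and $\eta=11/(10\beta)$. Let
$$p=\Big(\frac12,\frac16,\frac13\Big),\qquad W=\begin{pmatrix}1&0&0&0\\0&1-\eta&\eta&0\\\frac{1-\eta}2&\frac{1-\eta}2&0&\eta\end{pmatrix}.$$

*The optimum is bounded away from zero.* For $d=(1,1,-2)$ we have $dW=(\eta,0,\eta,-2\eta)$, so
$$d^TM_qd=\frac{121}{100\beta\,(qW)_1}+\frac1{10}\Big(\frac1{q_2}+\frac4{q_3}\Big)-\frac1{q_1}.$$
At $q=p$, this tends to $-1/5$ as $\beta\to\infty$. It is therefore at most $-1/10$ on a fixed neighborhood of $p$, for all large $\beta$. The constant encoder has $\mathcal L=0$. Splitting it into equiprobable posteriors $p\pm sd$, for a fixed small $s$, gives
$$\mathcal L^*\le-s^2/20.\tag{19}$$

*Every optimal posterior contains letters 2 and 3.* Suppose that $\Psi(q)=0$ and $q_x=0$, where $x\in\{2,3\}$. Let $\sigma$ be the mass that row $x$ gives to $\{y:(qW)_y=0\}$. Adding mass $t$ at $x$ changes $\Psi$ by
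$$(1-\beta\sigma)\,t\log(1/t)+O(t).$$
Letter $x$ has a column of its own, so $\beta\sigma\ge\beta\eta>1$. The change is negative for small $t$, contradicting $\Psi\ge0$.

*Two outputs of full support are needed.* Suppose that an optimal encoder has at most one such output. Let $\mu$ be the total probability of the other outputs. Their posteriors have $q_1=0$, and hence $(qW)_1\le(qW)_2$. On the other hand, $(pW)_1-(pW)_2\ge1/3$. Pinsker's inequality gives $I(Y;Z)\ge\mu/18$.

Conditioning on whether one of these other outputs occurs gives $I(X;Z)\le h(\mu)+\mu\log3$, where $h$ is the binary entropy. Thus
$$\mathcal L^*\ge\min_{0\le\mu\le1}\big[\mu(\beta/18-\log3)-h(\mu)\big]=-\log(1+3e^{-\beta/18}).$$
This contradicts (19) for large $\beta$.

Fix such a $\beta$. List encoders form a compact set, and each has at most one output of full support. Their minimum therefore exceeds $\mathcal L^*$. Both minima are continuous in $W$, so the gap persists for nearby strictly positive channels. For $m>4$, split one column into proportional copies, which changes no mutual information. ∎

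## Appendix E: Proofs of Theorem 4 and Corollary 1

Define the score of an output by $r_z=P(Y=1|Z=z)$. Write $r_{Z'}\le_{\rm cx}r_Z$ if $\mathbb E\varphi(r_{Z'})\le\mathbb E\varphi(r_Z)$ for every convex $\varphi$. Call $Z'$ an *improvement* of $Z$ if
$$H(X|Z')\le H(X|Z),\qquad r_{Z'}\le_{\rm cx}r_Z,$$
and either the first inequality is strict or the two score distributions differ.

**Lemma 4.** *For binary $Y$, every encoder that is not a staircase has an improvement.*

*Proof.* If the rows in the support of a posterior are dependent, choose a nonzero $d$ on that support with $dW=0$. Its entries sum to zero. Splitting the posterior along $\pm d$ preserves its score and strictly lowers the average entropy. We may therefore assume property 1 of a staircase.

Associate with each output the interval spanned by the scores of its letters. Properties 2 and 3 hold unless one of the following occurs:

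- (a) two intervals are disjoint, and at least one belongs to a pair;
- (b) the intervals of two pairs are strictly nested at both ends.

Indeed, order the pairs lexicographically by $(a_j,b_j)$. Without (b), both sequences are nondecreasing. Without (a), we have $a_J\le b_1$ and property 3.

We use two observations. First, splitting an output into proportional copies changes nothing, so we may work with pieces of two outputs in any mass ratio. Second, regrouping the letters of two pieces preserves their total mass and mean score. If both new scores lie between the old ones, the score distribution decreases in convex order. It changes if at least one lies strictly between them.

*Case (a).* Let the intervals be $[a,b]$ and $[a',b']$, with $b<a'$ and output scores $r,r'$. Choose pieces in which the letters with scores $b$ and $a'$ have equal mass, and exchange these letters. The conditional entropy is unchanged.

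The new scores lie in $(r,a']$ and $[b,r')$, and both sets are contained in $[r,r']$. The new score of an output that is a pair lies strictly between $r$ and $r'$. This is an improvement.

*Case (b).* Name the letters by their scores $a<a'<b<b'$. The outer pair $\{a,b'\}$ has masses $m_a,m_{b'}$ and score $r$. The inner pair $\{a',b\}$ has masses $m_{a'},m_b$ and score $r'$. Replacing $Y$ by $1-Y$ if necessary, assume that $r\ge r'$.

Up to a common small factor, take $\theta$ times the outer output and one copy of the inner output. Regroup them as $\{a,b\}$ and $\{a',b'\}$, with scores $s_1(\theta)$ and $s_2(\theta)$. As $\theta$ runs over $(0,\infty)$, the score $s_1$ decreases strictly from $b$ to $a$, and $s_2$ increases strictly from $a'$ to $b'$. They agree at a unique $\theta_0$.

Since $\partial_s\partial_t\mathsf H(s,t)=1/(s+t)$, the change in conditional entropy is
$$-\int_{\theta m_a}^{m_{a'}}\int_{\theta m_{b'}}^{m_b}\frac{dt\,ds}{s+t}.\tag{20}$$

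Put $\theta_1=m_{a'}/m_a$ and $\theta_2=m_b/m_{b'}$. At $\theta_1$, the regrouping exchanges equal masses of $a$ and $a'$. Thus $s_1(\theta_1)<r'\le r<s_2(\theta_1)$, which shows that $\theta_0<\theta_1$.

If $\theta_0<\theta_2$, use $\theta_0$. The new scores coincide and (20) is negative, so this is an improvement.

If $\theta_2\le\theta_0$, use $\theta_2$. The regrouping exchanges equal masses of $b$ and $b'$, so (20) is zero, and
$$r'<s_2(\theta_2)\le s_1(\theta_2)<r.$$
This too is an improvement. ∎

*Proof of Theorem 4.* We have $I(Y;Z)=H(Y)-\mathbb E h(r_Z)$, and $h$ is strictly concave. An improvement therefore strictly dominates in the Pareto order. Lemma 4 proves claim 1.

For claim 2, all score distributions have mean $\pi$. So $r_{Z'}\le_{\rm cx}r_Z$ is equivalent to
$$\mathbb E(r_{Z'}-t)^+\le\mathbb E(r_Z-t)^+\quad\text{for all }t.$$
It suffices to impose this at the finitely many values of $r_Z$. Between those values, the right side is affine and the left side is convex. Outside their range, use that the left side has slopes in $[-1,0]$.

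By the compactness statement in Appendix A, some finite encoder minimizes $H(X|Z')+\mathbb E r_{Z'}^2$ subject to these constraints and $H(X|Z')\le H(X|Z)$. It has no improvement, so it is a staircase.

Blackwell's theorem [17] states that, for a prior of full support, convex ordering of the posteriors of $Y$ is equivalent to degradation of the channels from $Y$. This completes the proof. ∎

*Proof of Corollary 1.* A maximizer exists by compactness. It is Pareto optimal, so it is a staircase, and all its outputs have score $\pi$. Letters with score $\pi$ are therefore released alone. All other letters occur in pairs with $a<\pi<b$.

The masses in such a pair are $s/(\pi-a)$ and $s/(b-\pi)$ for some $s>0$. The pair contributes $s\,\mathsf H\big(1/(\pi-a),1/(b-\pi)\big)$ to $H(X|Z)$. The weights $s$ form a coupling of $\nu_-$ and $\nu_+$. Property 2 makes it the monotone coupling, which is given by the quantile functions. ∎

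## Appendix F: Proof of Theorem 5

We use two standard results.

- For a fixed number of real variables, feasibility of a system of rational polynomial inequalities is decidable in time polynomial in their number, degrees and bit lengths [18].
- Given a separation oracle for rational linear inequalities of bounded bit length, the ellipsoid method finds, in oracle-polynomial time, either a feasible point or an infeasible subsystem of polynomial size [19].

Put $\tau=\epsilon/4$. Let $G$ be the set of distributions with at most $m$ nonzero entries, all multiples of $2^{-B}$, where $B$ is chosen below. For $q\in G$, let $\widetilde\Phi(q)$ be an efficiently computed rational number in $[\Phi(q),\Phi(q)+\tau]$. For $v\in[-\beta m,1]$, consider the system
$$\langle\lambda,p\rangle\ge v,\qquad\langle\lambda,q\rangle\le\widetilde\Phi(q)\quad(q\in G).\tag{21}$$
The first constraint and the point-mass constraints can be checked directly. They imply $\|\lambda\|_\infty\le(\beta m+1)/\min_xp_x$.

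For such a $\lambda$, we can find $q\in G$ that minimizes $\Phi-\langle\lambda,\cdot\rangle$ over the whole simplex to within $\tau$. By Lemma 1, it is enough to search the $O(n^m)$ faces with at most $m$ vertices.

To do so, replace $t\log t$ by zero on $[0,2^{-B}]$. On each interval $[2^{-j},2^{1-j}]$ with $1\le j\le B$, replace it by its Taylor polynomial of degree $B$ about the midpoint, with rationally approximated coefficients. The error is $2^{-\Omega(B)}$. A polynomially large $B$ makes the resulting error in the objective, and the effect of rounding a point to $G$, smaller than $\tau/10$.

Each face splits into at most $(B+1)^{2m}$ polyhedral cells, on which the approximate objective is a polynomial in at most $m$ variables. The first cited result, with bisection on the value and then on the coordinates, finds the required $q$ in polynomial time.

If this $q$ violates (21), return its constraint to the ellipsoid method. Otherwise $\Phi-\langle\lambda,\cdot\rangle\ge-2\tau$ on the simplex, and we stop with the certificate $V(p)\ge v-2\tau$.

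If no certificate appears, the ellipsoid method produces a small infeasible subsystem. Add all point-mass constraints to it. Linear programming duality then gives weights $\mu_q\ge0$ on its distributions such that
$$\sum_q\mu_qq=p,\qquad\sum_q\mu_q\Phi(q)\le\sum_q\mu_q\widetilde\Phi(q)<v.$$

Thus each $v$ yields either the certificate or an encoder of cost less than $v$. The certificate holds at $v=-\beta m$, and $Z=X$ has cost less than $1$. Bisection on $v$ to width $\tau$ gives an encoder of cost at most $V(p)+3\tau$. By (2), it satisfies $\mathcal L\le\mathcal L^*+\epsilon$. ∎
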